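# The price of scheduling divisible loads one at a time on heterogeneous linear daisy chain networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong, Veeravalli and Barlas schedule several divisible loads on a chain of $m$ processors by settling each load before looking at the next. Gallet, Robert and Vivien showed that the resulting makespan can be suboptimal, and blamed the load-by-load approach itself. We quantify the worst-case cost of this approach. Suppose that installments travel in order, that a processor forwards an installment before receiving another, and that empty messages are not sent. Then every load-by-load strategy, even a randomized one, loses a factor $\Omega(\sqrt m)$ on some heterogeneous chain. Conversely, we give a deterministic load-by-load strategy that is within a factor $O(\sqrt m\log m)$ of every schedule with at most $\sqrt m$ installments per load, even when links have latencies. If empty messages must be relayed, as in the linear program of Gallet, Robert and Vivien, single-installment strategies still lose a factor $\Omega(m^{1/41})$. If costs are linear and loads may be interleaved and buffered, the loss drops to a constant.

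**Keywords:** scheduling, divisible loads, linear networks, online algorithms, competitive ratio.

## 1 Introduction

Wong, Veeravalli and Barlas [9] studied how to process a sequence of divisible loads on a heterogeneous linear network in the least total time. Their strategies work *load by load*: the distribution of a load is fixed before the next load is examined. Gallet, Robert and Vivien [4] showed, with two processors and two loads, that these strategies can be suboptimal. They attributed this to the load-by-load approach, and optimized all loads together by linear programming. In their later simulations with ten processors [5], the strategies of [9] lose a factor of at most about 2.

This leaves open whether the fault lies with the approach or only with the rules of [9]. The question matters because the linear program needs the whole list of loads in advance.

We first show on an example that minimizing the makespan after each load can lose a factor close to $m-1$ on $m$ processors. We then prove that every load-by-load strategy loses a factor $\Omega(\sqrt m)$ in the worst case, however many installments it uses. Finally, we give a strategy that loses only $O(\sqrt m\log m)$ against all schedules with at most $\sqrt m$ installments per load, with or without latencies. In this range, which includes the single-installment problem, the price of working load by load is therefore $\sqrt m$ up to a logarithmic factor.

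These results use the ordering rules of [4], with the convention that a message carrying no data is not sent. The linear program of [4] relays such messages, and for it we prove a smaller, but still polynomial, lower bound. When the ordering rules are lifted and costs are linear, a closed-form load-by-load rule is within a constant factor of the optimum. All our lower bounds use platforms whose speeds vary geometrically along the chain.

The factors above are competitive ratios in the sense of online algorithms. Logarithmic ratios are classical for load balancing and routing [1], and polylogarithmic ones are known for many norms of the machine loads [6]. Those results do not cover our problem, where the makespan is governed by a longest path in a graph that depends on the decisions taken. Online lower bounds for identical tasks on master-slave platforms appear in [7]. We know of no earlier analysis of how the load-by-load ratio on a linear network grows with $m$. We borrow the exponential potential and the doubling technique from [1], and indicate other borrowed ideas where they are used.

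Section 2 fixes the model and Section 3 treats the example. The lower bound is proved in Section 4, and the strategy is given in Section 5. Section 6 discusses the two variants of the model, and Section 7 concludes.

## 2 Problem and Notations

The platform consists of processors $P_1,\dots,P_m$, with $m\ge2$. Link $l_i$ joins $P_i$ to $P_{i+1}$. All processors are available at time 0, and all loads reside on $P_1$. Load $n$ has data volume $V_{comm}(n)>0$ and computation volume $V_{comp}(n)>0$.

Computing a fraction $x$ of load $n$ on $P_i$ takes time $w_iV_{comp}(n)x$. Sending a fraction $x>0$ over $l_i$ takes time $K_i+z_iV_{comm}(n)x$. Here $w_i,z_i>0$, and $K_i\ge0$ is a latency. Costs are *linear* when all $K_i$ are zero, as in [4]. We assume linear costs except in Section 5.

Each load is cut into finitely many installments, and each installment is shared among the processors. The *depth* of an installment is the index $d$ of the last processor with a positive share. The installment has one *message* on each of $l_1,\dots,l_{d-1}$, and the message on $l_i$ carries the shares of $P_{i+1},\dots,P_d$. Installments are ordered, those of load $n$ coming before those of load $n+1$. Communication may overlap computation. A schedule obeys three rules.

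- **(C1)** The message of an installment on $l_{i+1}$ starts after its message on $l_i$ has ended.
- **(C2)** The message of an installment on $l_i$ starts after all messages of earlier installments on $l_i$ and $l_{i+1}$ have ended. Thus $P_{i+1}$ forwards an installment before receiving another.
- **(C3)** A processor computes its shares one at a time, in order, each after receiving it.

Rules (C1) and (C2) imply the one-port constraint: a processor takes part in at most one communication at a time. We write $\mathrm{OPT}_Q$ for the least makespan with at most $Q$ installments per load.

A *load-by-load strategy* knows the platform and is shown the loads in order. It must fix all shares and dates for load $n$ before it learns whether another load follows. Its *ratio against* $\mathrm{OPT}_Q$ is the supremum, over $m$-processor platforms and finite sequences of loads, of its expected makespan divided by $\mathrm{OPT}_Q$.

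A message *precedes* another if this follows from (C1) and (C2) by transitivity. A *path* is a set of messages totally ordered by precedence, and its length is the sum of their durations. Let $H$ be the greatest length of a path, and $L$ the greatest total computing time of a processor. The makespan is always at least $\max(H,L)$. If every operation starts as early as possible, all messages end by time $H$, so

$$\text{makespan}\le H+L. \tag{1}$$

The earliest dates for a load do not depend on later loads.

For single-installment schedules, precedence has a simple description. Write $(n,i)$ for the message of load $n$ on $l_i$. The *front* $f_o$ of a message $o=(n,i)$ is an integer, equal to $i-1$ just after load $n$. A later load of depth $d$ *moves* this front, decreasing it by one, if $1\le f_o<d$. Otherwise it leaves the front unchanged.

**Lemma 1.** *In a single-installment schedule, $o=(n,i)$ precedes a message $(n',i')$ with $n'>n$ if and only if $i'\ge f_o$, the front being taken just before load $n'$.*

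*Proof.* Consider $o$ together with the messages that it precedes in loads before $n'$. Let $g$ be their least link index. By (C1) and (C2), $o$ precedes $(n',i')$ exactly when $i'\ge g-1$. Initially $g=i$. Load $n'$ lowers $g$, by one, exactly when $g\ge2$ and this load has a message on $l_{g-1}$. Hence $f_o=g-1$ throughout. ∎

| Notation | Meaning |
|---|---|
| $w_i$, $z_i$, $K_i$ | Unit computing time of $P_i$; unit transfer time and latency of $l_i$ |
| $V_{comm}(n)$, $V_{comp}(n)$ | Volumes of load $n$ |
| $\mathrm{OPT}_Q$ | Optimal makespan with at most $Q$ installments per load |
| $H$, $L$ | Greatest path length; greatest computing time of a processor |
| $a_o$, $f_o$ | Duration and front of message $o$ |

*Table 1: Main notations.*

## 3 An illustrative example

### 3.1 Presentation

All our lower bounds use the platform $z_i=\Lambda^i$, $w_i=\Lambda^{-i}$, where $\Lambda\ge2$ is large. Remote processors are fast, and the links leading to them are slow.

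For $i<m$, a load has *type* $(i,t,h)$ if $V_{comm}=t\Lambda^{-i}$ and $V_{comp}=h\Lambda^i$. We call $i$ its *site*. Two single-installment decisions will be useful. To *keep* the load is to give it entirely to $P_i$, which computes for time $h$. To *forward* it is to give it entirely to $P_{i+1}$, which occupies $l_i$ for time $t$. In both cases, every other operation on the load lasts at most $\max(t,h)/\Lambda$.

In an arbitrary schedule, let $F_n$ be the fraction of load $n$ that crosses the link of its site. The total speed of $P_1,\dots,P_i$ is at most $2\Lambda^i$. Therefore the makespan $X$ satisfies

$$\sum_{n\text{ with site }i}h_n(1-F_n)\le 2X. \tag{2}$$

Our example has $m-1$ loads. Load $j$ has type $(j,\lambda,1)$, where $\lambda>0$ is fixed. By (1), keeping every load gives makespan $1+o(1)$ as $\Lambda\to\infty$.

### 3.2 Solution of the greedy strategy

The *greedy strategy* distributes each load in at most $Q$ installments so as to minimize the current makespan. It idealizes the local optimization of [9].

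Put $g=\lambda/(\lambda+1)$. Let $X_j$ be the greedy makespan after $j$ loads, and $e_j$ the end of the last message of load $j$ on $l_j$, with $X_0=e_0=0$. We show by induction that

$$X_j\le jg+o(1)\qquad\text{and}\qquad e_j\ge jg-o(1).$$

One option is to start load $j$ at time $X_{j-1}$, giving a fraction $g$ to $P_j$ and the rest to $P_{j+1}$. Since $\lambda(1-g)=g$, this proves the first bound.

By time $X_j$, the processors before $P_j$ can compute only a fraction $o(1)$ of load $j$. No part of this load reaches $P_j$ before $e_{j-1}$, so $P_j$ computes a fraction at most $X_j-e_{j-1}\le g+o(1)$. A fraction at least $1-g-o(1)$ therefore crosses $l_j$ after time $e_{j-1}$. This proves the second bound.

### 3.3 Conclusion

Letting $\Lambda$ and then $\lambda$ grow shows that the greedy ratio is at least $m-1$, for every $Q$.

It is also at most $2m-1$. Indeed, the greedy strategy could run each load alone, after all previous operations, with the installments of an optimal schedule. This adds at most the total time that the $2m-1$ processors and links spend on that load in the optimal schedule.

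The greedy strategy fails because it occupies a link for a small gain. We show next that no load-by-load strategy can always tell when a link is worth using.

## 4 A lower bound for all strategies

**Theorem 1.** *With linear costs, every load-by-load strategy has ratio at least $\frac16\sqrt{\lfloor m/2\rfloor}$ against $\mathrm{OPT}_1$, and hence against every $\mathrm{OPT}_Q$. The strategy may be randomized and may use any number of installments.*

*Proof.* Let $k=\lfloor m/2\rfloor$. We draw a random sequence made of $R$ independent rounds. A round visits the sites $i=2k-1,2k-3,\dots,1$ in this order. At site $i$:

1. It presents a *main load* of type $(i,1,\sqrt k)$.
2. It *marks* this load with probability $1/\sqrt k$, independently of everything else.
3. If the load is marked, it presents $m$ *probes*, which are loads of type $(i,1/\Lambda,\sqrt\Lambda)$.

We let $\Lambda\to\infty$ for fixed $R$, and then let $R\to\infty$.

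*A schedule that knows the marks.* Keep the marked main loads and forward all other loads. The only messages whose duration does not vanish are those of the unmarked main loads at their sites, and they last one time unit.

Such a message at site $i$ starts with front $i-1$. The rest of its round uses only links of index at most $i-2$. By Lemma 1, the message precedes no other message of its round. Thus $H\le R+o(1)$.

The computing time of $P_i$ is $\sqrt k$ times the number of marks at site $i$, plus $o(1)$. The law of large numbers gives $\mathbb E L\le R+o(R)$. By (1),

$$\mathbb E\,\mathrm{OPT}_1\le 2R+o(R).$$

*The schedule of the strategy.* Let $X$ be its makespan. We claim that, for large $\Lambda$,

$$X\ge\sum_{n\text{ marked}}F_n. \tag{3}$$

If some probe has $F_n=0$, then (2) gives $X\ge\sqrt\Lambda/2\ge kR$, and (3) holds.

Otherwise, every probe at site $i$ has messages on all of $l_1,\dots,l_i$. Consider a marked load $n$ at site $i$. Its messages on $l_i$ form a path of length $F_n$. By (C2), this path extends to a message of the first probe on $l_{i-1}$, then to a message of the second probe on $l_{i-2}$, and so on down to $l_1$. A message on $l_1$ precedes all messages of later loads. The paths of all marked loads can therefore be concatenated, which proves (3).

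The fraction $F_n$ is fixed before the mark of load $n$ is drawn. Taking expectations in (3), and summing (2) over the $k$ sites, we get

$$\mathbb EX\ge\frac1{\sqrt k}\,\mathbb E\sum_{n\text{ main}}F_n,\qquad 2\,\mathbb EX\ge\frac1{\sqrt k}\,\mathbb E\sum_{n\text{ main}}(1-F_n).$$

There are $kR$ main loads, so $3\,\mathbb EX\ge R\sqrt k$. The ratio is at least $\mathbb EX/\mathbb E\,\mathrm{OPT}_1$, and the theorem follows. ∎

Looking a bounded number of loads ahead does not help. It suffices to hide each mark by following the main load with enough negligible loads, which the offline schedule leaves on $P_1$.

## 5 A nearly optimal strategy

**Theorem 2.** *For every $Q\ge1$, there is a deterministic load-by-load strategy that uses one installment per load and has makespan at most*

$$\bigl(4Q+28\sqrt m\,\log_2(4m)\bigr)\,\mathrm{OPT}_Q .$$

*This holds for arbitrary latencies $K_i\ge0$.*

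A strategy can lengthen the paths of a good schedule in two ways. It can send longer messages, which we control by pricing processor time against link time. It can also send a load deeper. Even a tiny message then moves fronts, and may force two long messages to run one after the other. To control this, we give each message a budget that it spends to keep later loads from moving its front.

In Sections 5.1–5.3 we are given a number $T\ge\mathrm{OPT}_Q$. Section 5.4 removes this assumption. Throughout,

$$\kappa=\log_2(4m),\qquad \delta=\frac1{2\sqrt m}.$$

### 5.1 A reference schedule

The *reference* is obtained from an optimal schedule by merging the installments of each load into one. It is used only in the analysis, and its quantities carry a star.

**Lemma 2.** *In the reference, each processor computes for time at most $T$, the total duration $A^*$ of the messages is at most $mT$, and $H^*\le QT$.*

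*Proof.* Merging preserves computing times, and a merged message lasts no longer than its parts together. This gives the first two claims.

Extend a path of the reference so that consecutive messages are directly related by (C1) or (C2). In each load that it visits, the path uses an interval $[i,j]$ of links. It enters the next visited load on link $j-1$ or $j$.

In each visited load, choose the original installment with the greatest total message duration on $[i,j]$. This total is at least $1/Q$ times that of the merged messages. The chosen messages occupy an interval $[i,j']$ with $i\le j'\le j$. They precede all messages of later loads on links of index at least $j'-1$. Hence the chosen messages of all visited loads form a path of the original schedule, whose length is at most $T$. ∎

### 5.2 The strategy

The strategy records the computing time $L_i$ assigned so far to each $P_i$. For each message $o$ already scheduled, it records the duration $a_o$, the front $f_o$, and a real counter $y_o$. Define the potential

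$$\Phi=T\sum_{i=1}^m(1+\delta)^{L_i/T}.$$

A new load $n$ is handled in four steps.

**Step 1: costs.** A *distribution* is a nonnegative vector $\gamma=(\gamma_1,\dots,\gamma_m)$ with sum 1. Let $a_i(\gamma)$ be the duration of its message on $l_i$, or 0 if there is none. Let

$$\psi_i(x)=T(1+\delta)^{L_i/T}\Bigl((1+\delta)^{w_iV_{comp}(n)x/T}-1\Bigr)$$

be the increase of $\Phi$ when $P_i$ takes the fraction $x$. Put

$$\mathrm{cost}(\gamma)=\sum_{i=1}^m\psi_i(\gamma_i)+\sum_{i=1}^{m-1}a_i(\gamma).$$

Let $C(d)$ be the least cost of a distribution of depth at most $d$. The minimum exists because the cost is lower semicontinuous. Finding it takes one separable convex minimization for each possible depth. Let

$$D(d)=C(d)-C(m)$$

be the extra cost of stopping at depth $d$. The function $D$ is nonincreasing, and $D(m)=0$.

**Step 2: bids.** Each earlier message $o$ bids

$$b_o=\frac{a_o}{\kappa\,y_o}\quad\text{if }y_o<2m,\qquad b_o=0\quad\text{otherwise.}$$

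Let $B(f)$ be the sum of the bids of the messages with front $f$.

**Step 3: depth.** Set $G(m)=0$ and, for $f=m-1,\dots,1$,

$$G(f)=\min\{D(f),\;G(f+1)+B(f)\}.$$

Since $G(f+1)\le D(f+1)\le D(f)$, we can write $G(f)-G(f+1)=\varphi(f)B(f)$ with $\varphi(f)\in[0,1]$. We take $\varphi(f)=1$ if $B(f)=0$.

Let $d$ be the least index with $G(d)=D(d)$. Schedule the load as early as possible, using a distribution that attains $C(d)$.

**Step 4: update.** Each earlier message with $f_o\ge d$ and $y_o<2m$ *pays* $\varphi(f_o)b_o$, and its counter increases by $\varphi(f_o)$. Then update the fronts and the $L_i$. Give each new message the counter 1.

We record three properties of Step 3. First, for $1\le f\le m$,

$$\sum_{o:\,f_o\ge f}\varphi(f_o)\,b_o=G(f)\le D(f),\qquad\text{with equality for }f=d. \tag{4}$$

Second, $G(f)<D(f)$ when $f<d$, so

$$\varphi(f)=1\qquad\text{for }1\le f<d. \tag{5}$$

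Third, the chosen distribution has depth exactly $d$. A depth $d'<d$ would give $D(d')=D(d)=G(d)\le G(d')\le D(d')$, contradicting the minimality of $d$.

### 5.3 Analysis

A subscript $n$ refers to the moment when load $n$ is handled, and $d_n$ is the depth chosen for it. Let $\gamma^*(n)$ be its reference distribution, of depth $d_n^*$. All errors will be charged to

$$\Gamma=\sum_n\Gamma_n,\qquad\text{where}\quad\Gamma_n=\sum_i\psi_{n,i}\bigl(\gamma_i^*(n)\bigr).$$

A message $o=(n,i)$ of the strategy is *common* if the reference also has a message $(n,i)$. In that case we write $a_o^*$ and $f_o^*$ for its duration and front in the reference. Otherwise we put $a_o^*=0$.

**Lemma 3.** *For every load $n$,*

$$\sum_{o\text{ of load }n}(a_o-a_o^*)^+\le\Gamma_n\qquad\text{and}\qquad D_n(d_n^*)\le\Gamma_n .$$

*Proof.* Write $\gamma^*=\gamma^*(n)$. A distribution $\gamma$ is determined by its nonincreasing sequence of tails $\sum_{k>i}\gamma_k$, for $0\le i\le m$. Let $\gamma'$ be the distribution whose tails are the pointwise minimum of those of $\gamma$ and $\gamma^*$. Its depth is the smaller of the two depths, and $a_i(\gamma')=\min\{a_i(\gamma),a_i(\gamma^*)\}$.

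If the minimum at index $i$ is the tail of $\gamma$, then $\gamma'_i\le\gamma_i$. Otherwise $\gamma'_i\le\gamma_i^*$. As $\psi_i$ is nonnegative and nondecreasing, we have $\psi_i(\gamma'_i)\le\psi_i(\gamma_i)+\psi_i(\gamma_i^*)$ in both cases. Therefore

$$\mathrm{cost}(\gamma')\le\mathrm{cost}(\gamma)+\Gamma_n-\sum_i\bigl(a_i(\gamma)-a_i(\gamma^*)\bigr)^+ .$$

If $\gamma$ is the chosen distribution, then $\mathrm{cost}(\gamma')\ge C_n(d_n)=\mathrm{cost}(\gamma)$. This gives the first inequality. If $\gamma$ attains $C_n(m)$, then $C_n(d_n^*)\le\mathrm{cost}(\gamma')\le C_n(m)+\Gamma_n$. This gives the second. ∎

**Lemma 4.** *At the end of the sequence, $\Gamma\le2\sqrt m\,T$ and $L\le2\kappa\sqrt m\,T$.*

*Proof.* We use the inequality $u\le\log_2(1+u)$, valid for $u\in[0,1]$.

When the counter of $o$ rises from $y$ to $y+\varphi$, this message pays

$$\frac{a_o}{\kappa}\cdot\frac{\varphi}{y}\le\frac{a_o}{\kappa}\log_2\frac{y+\varphi}{y}.$$

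Counters stay below $2m+1\le4m$, so $o$ pays at most $a_o$ in total. Let $A$ be the total duration of the strategy's messages. The equality in (4) gives $\sum_nD_n(d_n)\le A$.

Let $\Phi$ now denote the final potential. Its initial value is $mT$, and $C_n(m)$ is at most the cost of $\gamma^*(n)$. Hence

$$\Phi-mT+A=\sum_nC_n(d_n)=\sum_nC_n(m)+\sum_nD_n(d_n)\le\Gamma+A^*+A .$$

By Lemma 2, $\Phi\le2mT+\Gamma$.

Let $u_{n,i}T$ be the time that $P_i$ spends on load $n$ in the reference, so that $\sum_nu_{n,i}\le1$. By convexity, $(1+\delta)^u-1\le\delta u$ on $[0,1]$. Since the $L_i$ only increase, we may bound them by their final values and obtain

$$\Gamma\le T\sum_i(1+\delta)^{L_i/T}\sum_n\delta\,u_{n,i}\le\delta\Phi .$$

As $\delta\le1/2$, it follows that $\Phi\le4mT$ and $\Gamma\le2\sqrt m\,T$. Finally, $(1+\delta)^{L_i/T}\le4m$ gives $L_i\le\kappa T/\log_2(1+\delta)\le\kappa T/\delta$. ∎

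Call a common message $o$ *unsafe* if $f_o<f_o^*$ after some load, and *safe* otherwise. The next lemma is the reason for the bids.

**Lemma 5.** *The durations $a_o$ of the unsafe messages sum to at most $2\kappa\Gamma$.*

*Proof.* At load $n$, give a *credit* $\varphi(f_o)b_o$ to every earlier message with $f_o\ge d_n^*$. By (4) and Lemma 3, these credits sum to at most $D_n(d_n^*)\le\Gamma_n$. It is thus enough to show that each unsafe message $o$ receives a total credit of at least $a_o/(2\kappa)$.

Consider the loads that follow the creation of $o$, up to and including the first one after which $f_o<f_o^*$. Before each of them, $f_o\ge f_o^*\ge1$. Among these loads, let:

- $u$ be the number that move $f_o^*$ but not $f_o$;
- $v$ be the number that move $f_o$ but not $f_o^*$;
- $\sigma$ be the total increase of $y_o$ during those that move neither front.

The two fronts start equal and end with $f_o=f_o^*-1$, so $v=u+1$. Also $u<m$. Let $y$ be the counter after the last of these loads. The counter increases only when $f_o$ does not move, and by at most 1 each time. Hence

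$$y\le1+u+\sigma=v+\sigma .$$

Any of these loads that does not move $f_o^*$ has $d_n^*\le f_o^*\le f_o$, so it credits $o$. In particular, the loads that move neither front give a total credit of at least $\sigma a_o/(\kappa y)$. There are two cases.

1. If $y\ge2m$, then $\sigma\ge y-m\ge y/2$. The credit is at least $a_o/(2\kappa)$.
2. If $y<2m$, then $o$ bids at least $a_o/(\kappa y)$ throughout. By (5), each of the $v$ loads that move only $f_o$ credits the full bid. The total credit is at least $(\sigma+v)a_o/(\kappa y)\ge a_o/\kappa$. ∎

Now take any path of the strategy's schedule. Its safe messages also form a path of the reference. This is clear for two messages of the same load. If a safe message $o$ precedes a safe message $(n',i')$ of a later load, Lemma 1 gives $i'\ge f_o\ge f_o^*$, so $o$ precedes $(n',i')$ in the reference too.

Every message satisfies $a_o\le a_o^*+(a_o-a_o^*)^+$, and $a_o^*=0$ if $o$ is not common. Lemmas 2, 3 and 5 therefore give

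$$H\le H^*+\sum_o(a_o-a_o^*)^++\sum_{o\text{ unsafe}}a_o\le QT+(2\kappa+1)\Gamma .$$

By (1), Lemma 4 and $\kappa\ge3$,

$$\text{makespan}\le\bigl(Q+(6\kappa+2)\sqrt m\bigr)T\le\rho T,\qquad\text{where }\rho=Q+7\kappa\sqrt m . \tag{6}$$

### 5.4 Unknown optimum

The full strategy works in phases. Each phase has its own value of $T$, runs the procedure above from scratch, and is executed after all operations of the previous phase. The first phase uses $T=V_{comp}(1)/\sum_iw_i^{-1}$, which is at most $\mathrm{OPT}_Q$.

If the decision computed for a load would make the phase last longer than $\rho T$, that decision is discarded. The phase is closed, $T$ is doubled, and the load is offered to the next phase.

Deleting loads from a schedule leaves a valid schedule. So (6) applies to the loads offered to any phase with $T\ge\mathrm{OPT}_Q$, and such a phase is never closed. The last value of $T$ is therefore at most $2\,\mathrm{OPT}_Q$, and all phases together last at most $4\rho\,\mathrm{OPT}_Q$. This proves Theorem 2. ∎

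## 6 Possible extensions

The linear program of [4] gives every installment a message on every link, even when this message carries no data. An empty message takes no time, but it obeys (C1) and (C2). We call such schedules *padded*.

The proof of Theorem 1 does not apply to padded schedules, because the empty messages of the probes would delay the offline schedule as well. The loss is nevertheless polynomial, so no polylogarithmic guarantee is possible against the linear program.

**Theorem 3.** *Assume linear costs, and require both the strategy and the optimum to use padded single-installment schedules. Then every load-by-load strategy, even a randomized one, has ratio $\Omega(m^{1/41})$, and some deterministic strategy has ratio $O(\sqrt m\log m)$.*

The proof is in Appendix A. The lower bound amplifies a small constant loss by recursion.

One may instead relax the model. Interleaving the loads is suggested in [4], and [5] notes that the forwarding rule restricts the set of solutions. Call a schedule *free* if it obeys (C1) and the one-port constraint, and each processor computes its shares one at a time after receiving them. No order between installments is imposed, and processors may buffer data.

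**Theorem 4.** *With linear costs, there is a deterministic load-by-load strategy that builds a free schedule with $m$ installments per load, whose makespan is at most 56 times that of any free schedule.*

The proof is in Appendix B. The shares of a load are given there by a formula that involves only this load and the platform.

## 7 Conclusion

The diagnosis of [4] holds in a strong form: under its ordering rules, every load-by-load strategy can be far from the optimum. When empty messages are not sent and at most $\sqrt m$ installments per load are allowed, the best ratio lies between $\Omega(\sqrt m)$ and $O(\sqrt m\log m)$, whereas greedy optimization has ratio $\Theta(m)$. With linear costs, this growth is caused by the ordering rules, since a constant ratio is possible without them.

We have not determined the logarithmic factor, the exact exponent for padded schedules, or the best ratio against ordered schedules with arbitrarily many installments. The case of bounded heterogeneity also remains open.

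## Appendix A. Proof of Theorem 3

In a padded single-installment schedule, every load moves every positive front. By Lemma 1, for $n<n'$,

$$(n,i)\text{ precedes }(n',i')\iff n+i\le n'+i'. \tag{7}$$

**Upper bound.** Run the strategy of Section 5 with $Q=1$ and without bids, always choosing a distribution of cost $C(m)$. The proofs of Lemmas 3 and 4 still apply, now with no payments. By (7), precedence is the same as in the reference, so $H\le H^*+\Gamma$. Thus (6) holds, and Section 5.4 applies unchanged.

**Lower bound.** The amplification below is modeled on Qiu's argument for iterated $L_p(L_q)$ spaces [8], where a constant loss caused by conditional expectations is multiplied across levels. No result of [8] is needed.

*Blocks.* A block $\mathcal B_k(s)$ is a random list of $2^k$ *groups*. Each group $g$ has a scale $s_g$, a position in $\{0,\dots,3^k-1\}$, and a weight $Y_g$ that is used only in the analysis. The block $\mathcal B_0(s)$ is a single group of scale $s$, position 0 and weight 1.

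The block $\mathcal B_{k+1}(s)$ has two parts. The first is a copy of $\mathcal B_k(s/3)$ with positions increased by $3^k$. A fresh coin then selects one of two cases.

- *Series*, with probability $3/8$. The second part is an independent copy of $\mathcal B_k(2s/3)$ with positions increased by $2\cdot3^k$. Weights are unchanged.
- *Parallel*, with probability $5/8$. The second part is an independent copy of $\mathcal B_k(\sqrt8\,s/3)$ with unchanged positions. Weights are multiplied by $1/9$ in the first part and by $8/9$ in the second.

Call a sublist *increasing* if its positions increase. In the parallel case, such a sublist meets at most one of the two parts. Induction on $k$ shows that every outcome of $\mathcal B_k(s)$ satisfies

$$\sum_g s_g\sqrt{Y_g}=s,\qquad \sum_{g\in I}\frac{s_g}{\sqrt{Y_g}}\le s\quad\text{for every increasing sublist }I. \tag{8}$$

*Loads.* Put $N_0=(2k+1)2^k$ and $M=3^k+N_0$, and assume $m\ge2M$. We use the platform of Section 3.1 and $R$ independent rounds, taking limits as in Theorem 1.

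A round draws a block $\mathcal B_k(1)$ and an independent offset $\omega$, uniform in $\{1,\dots,M\}$. Each group $g$ is expanded into $2k+1$ consecutive loads, with parameters

$$t=2^js_g,\qquad q=2^{-j}s_g,\qquad j=0,\dots,2k.$$

If the $n$th load of the round belongs to a group of position $u$, it is given the type $(\omega+u+N_0-n,\;t,\;Mq)$. Its site lies between 1 and $2M-2$. The round ends with $m$ *separators* of type $(1,1,1/\Lambda)$, which are omitted from all sums below.

Call the message of a load on the link of its site its *site message*. By (7), one site message precedes a later one of the same round exactly when the position does not decrease. Because of the separators, it also precedes all site messages of later rounds.

*The offline schedule.* Keep the separators. In group $g$, forward the loads with $2^j\le Y_g^{-1/2}$ and keep the others. The forwarded loads of the group have $\sum t\le2s_g/\sqrt{Y_g}$, and the kept ones have $\sum q\le2s_g\sqrt{Y_g}$.

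By (8), $H\le2R+o(1)$, and the kept loads of a round have total computing time at most $2M$. Given the block, a load has any prescribed site with probability at most $1/M$. Each processor thus has expected computing time at most $2+o(1)$ per round. The law of large numbers and (1) bound the expected optimum by $4R+o(R)$.

*The schedule of the strategy.* Let $X$ be its makespan. In each round, select a random increasing sublist recursively. Retain both parts in the series case. In the parallel case, retain the first part with probability $1/9$ and the second part otherwise.

Group $g$ is selected with probability $Y_g$, and the site messages of the selected groups form a path. Writing $Y_n$ for the weight of the group of load $n$, we get $X\ge\sum_nY_nt_nF_n$. Summing (2) over at most $2M$ sites gives $\sum_nq_n(1-F_n)\le4X$. Hence

$$5X\ge\sum_n\bigl(Y_nt_nF_n+q_n(1-F_n)\bigr).$$

Fix a group $g$. Condition on the offsets, on the strategy's random choices, and on the coins drawn before $g$ is presented. This determines $t_n$, $q_n$ and $F_n$ for the loads of $g$. Let $\bar Y_g$ be the conditional expectation of $Y_g$. It is a product of one factor per level:

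- $\frac38+\frac58\cdot\frac19=\frac49$ if $g$ lies in the first part, where the coin is still unknown;
- $1$ if $g$ lies in the second part and the case is series;
- $\frac89$ if $g$ lies in the second part and the case is parallel.

In particular, $4^{-k}\le\sqrt{\bar Y_g}\le1$. So some load of the group has $\frac12\sqrt{\bar Y_g}<2^{-j}\le\sqrt{\bar Y_g}$. Whatever its fraction $F_n$, this load contributes at least $\min(\bar Y_gt,\,q)\ge\frac12s_g\sqrt{\bar Y_g}$ in conditional expectation.

Each level of the recursion multiplies $\mathbb E\sum_gs_g\sqrt{\bar Y_g}$ by

$$\frac13\cdot\frac23+\frac38\cdot\frac23+\frac58\cdot\frac{\sqrt8}3\cdot\frac{\sqrt8}3=\frac{37}{36}.$$

Therefore $\mathbb EX\ge\frac R{10}(37/36)^k$, and the ratio is at least $\frac1{40}(37/36)^k$.

Since $M\le4\cdot3^k$, for $m\ge8$ we may choose $k$ with $m/24<3^k\le m/8$. The bound follows because $\log_3(37/36)>1/41$. ∎

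## Appendix B. Proof of Theorem 4

The choice of shares is in the spirit of load balancing on hierarchical servers [2], and the timetable is periodic, as in [3].

*Shares.* Let $S_i=\sum_{k\le i}1/w_k$, and associate with $P_i$ the interval $(S_{i-1},S_i]$. For load $n$, let $d_n$ be the least $i<m$ such that

$$z_iS_i>V_{comp}(n)/V_{comm}(n),$$

or $d_n=m$ if there is no such $i$. Spread the load uniformly over $(S_{d_n}/2,\,S_{d_n}]$, and give each processor the part that falls in its interval.

Suppose that some free schedule has makespan at most $T$. Let $F^*_{n,i}$ be the fraction of load $n$ that crosses $l_i$ in that schedule. For $i<m$,

$$\sum_nz_iV_{comm}(n)F^*_{n,i}\le T,\qquad\sum_nV_{comp}(n)(1-F^*_{n,i})\le S_iT. \tag{9}$$

*Links.* Every load that our strategy sends over $l_i$ satisfies $z_iV_{comm}(n)\le V_{comp}(n)/S_i$. Split each such load into the fractions $F^*_{n,i}$ and $1-F^*_{n,i}$, and apply (9) to the two parts. This shows that $l_i$ is busy for time at most $2T$.

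*Processors.* Let $d$ be the depth of some load. We claim that the loads of depth at most $d$ have total computation volume at most $2S_dT$. This is clear if $d=m$. If $d<m$, the definition of the depth gives $z_iS_i\le z_dS_d$ for all $i\le d$. All these loads then satisfy $V_{comp}(n)\le S_dz_dV_{comm}(n)$, and the claim follows from (9) by the same splitting.

A point $u>0$ receives work only from loads with $u\le S_{d_n}<2u$. By the claim, their total volume is at most $4uT$. Each of them is spread over a length at least $u/2$. The density of work at $u$ is thus at most $8T$, so every processor computes for time at most $8T$.

*Timetable.* Divide $[0,6T]$ into $3m$ slots of length $2T/m$, and cut each load into $m$ identical installments. The $j$th installment crosses $l_i$ in slot $i+2(j-1)$, just after the messages already placed on this link in this slot. The bound on link times ensures that all messages fit. Rule (C1) holds, and so does the one-port constraint, because adjacent links use slots of opposite parity. Each processor performs its computations consecutively in $[6T,14T]$. All these dates are fixed load by load.

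Finally, use phases as in Section 5.4, closing a phase when a slot or a computing window would overflow. A phase whose $T$ is at least the makespan of some free schedule is never closed. The resulting factor is at most $4\cdot14=56$. ∎
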